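# A DIMENSION-FREE NEWTON METHOD FOR MARKET EQUILIBRIUM UNDER SMOOTH GROSS SUBSTITUTABILITY

Claude

*Autonomous unpublished manuscript*

We study the computation of equilibria in the mixed variational inequality model of Konnov and Volotskaya. Demand is homogeneous of degree zero and satisfies gross substitutability, each commodity has an arbitrary monotone supply curve, and prices lie in a box. Suppose that, in logarithmic prices, the box has width at most $R$ and the cross derivatives of demand have $\lambda$-Lipschitz logarithms. Suppose also that demand is bounded by $M$ on the box. We show that an $\varepsilon$-equilibrium can be found by solving $O(\lambda R+\ln^2(\lambda RM/\varepsilon))$ linear systems. This bound involves neither the number of commodities nor a condition number, and its term $\lambda R$ is optimal in high dimension for methods that evaluate demand locally. For CES exchange economies of size $m$ with elasticities in $[1,\sigma]$, we obtain prices with relative excess demand at most $\varepsilon$ in $\sigma m\ln^{O(1)}(\sigma m/\varepsilon)$ expected real-number operations.

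## 1. Introduction

Konnov and Volotskaya [19] described a competitive market with price bounds by a *mixed variational inequality* (MVI): find $p^*\in K$ such that

$$-\langle D(p^*),p-p^*\rangle+\sum_{i=1}^n\big[f_i(p_i)-f_i(p_i^*)\big]\ge0\quad\forall p\in K. \tag{1.1}$$

Here $K$ is a box, $D$ is the demand mapping, and $\partial f_i$ is the supply curve of the $i$th commodity. They showed that gross substitutability and homogeneity of $D$ can replace monotonicity in existence and uniqueness theorems. They also proposed to compute solutions by regularization and merit functions, without estimating the cost. We ask how fast a method these order properties allow. The problem has no potential, the supply curves may jump, and homogeneity makes $\nabla D$ singular everywhere.

For exchange economies with gross substitutes, convergence of price adjustment goes back to [3]. The ellipsoid method [12], convex programming for CES utilities [10], and ascending-price algorithms [6] reach accuracy $\varepsilon$ in a number of iterations polynomial in $n$ and $\ln(1/\varepsilon)$. Discrete tâtonnement and auctions [11, 17] have cheaper iterations, but their bounds are polynomial in $1/\varepsilon$. The geometric rate in [15] rests on a uniform margin of diagonal dominance, which homogeneous demand does not have.

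Faster methods are known for more special structures. Diagonally dominant linear systems can be solved in nearly linear time [1, 13]. Symmetric affine problems with one-sided constraints are treated in [8, 22]. Closest to our work is the box-constrained Newton method for matrix scaling [2, 14], whose iteration count is governed by a diameter in the maximum norm. Its analysis measures the decrease of a convex potential, so it does not apply to (1.1).

We add one quantitative hypothesis to the model: the cross derivatives of demand have elasticities bounded by a number $\lambda$. We then prove the following.

- For smooth gross substitutes systems with a numéraire, started where all excess demands are nonnegative, a modified Newton method comes within $\varepsilon$ of the solution in $8\lambda\Delta_0+\log_2\log_2(1/\varepsilon)+11$ steps. Here $\Delta_0$ is the initial distance in logarithmic prices (Corollary 4.2).
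- Problem (1.1), with a bounded box and arbitrary convex $f_i$, is solved to accuracy $\varepsilon$ by $O(\lambda R+\ln^2(\lambda RM/\varepsilon))$ such steps (Theorem 5.1). Walras' law is not required.
- In high dimension, every randomized method needs $\Omega(\lambda R)$ local evaluations of demand to reach accuracy $1/\lambda$ (Theorem 5.3).
- CES markets with elasticities in a fixed interval $[1,\sigma]$ are solved in nearly linear time, with polylogarithmic dependence on the accuracy and on the price range (Theorems 6.3 and 6.4). To our knowledge, this is new for exchange economies with any fixed elasticity greater than one.

Each step adds a multiple of each excess demand to the corresponding diagonal entry of the Newton matrix and then applies a square root transformation to the solution. The ingredients have the following precedents. Our smoothness hypothesis is an analogue of quasi-self-concordance [4, 14]. Regularization by the norm of the residual is used for convex minimization in [16]. Monotone Newton iterations are classical under order convexity [21], which we do not assume. Absorbing quadratic gradient terms by a change of the unknown is a familiar device for elliptic equations [18].

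Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the vector of ones. Inequalities and scalar functions are applied to vectors coordinatewise, and $t_+=\max\{t,0\}$. A *Z-matrix* has nonpositive off-diagonal entries. In operation counts, real arithmetic, rounding, elementary functions, and the computation of a subgradient of one $f_i$ have unit cost.

## 2. Economic equilibrium models

*Model 2.1 (Walrasian equilibrium with price bounds).* Let $K=\prod_{i=1}^n[p_i^-,p_i^+]$, where $0<p_i^-\le p_i^+<\infty$. We use logarithmic prices $x=\ln p$ and write

$$d(x)=D(e^x),\qquad a=\ln p^-,\qquad b=\ln p^+,\qquad X=\prod_{i=1}^n[a_i,b_i].$$

We assume the following.

(A1) The mapping $d:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $d(x+t\mathbf 1)=d(x)$ for all $t\in\mathbb R$, and $\partial_jd_i\ge0$ for $j\ne i$.

(A2) Each $f_i:\mathbb R_+\to\mathbb R$ is convex and continuous.

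(A3) There is $\lambda\ge1$ such that $\partial_jd_i(y)\le e^{\lambda\|y-x\|}\partial_jd_i(x)$ for all $x,y$ and $j\ne i$.

Assumptions (A1) and (A2) are those of [19, Section 5]. Assumption (A3) is the additional one. It puts no lower bound on the cross derivatives, and it is preserved, with the same $\lambda$, when the demands of several consumers are added. We regard as known the number $\lambda$ and numbers $R,M\ge1$ such that

$$\|b-a\|\le R,\qquad \|d(x)\|\le M\quad\forall x\in X.$$

By [19, Propositions 3.1 and 4.2], problem (1.1) is solvable for every continuous $D$. Moreover, $e^x\in K$ is a solution if and only if there are $y_i\in\partial f_i(e^{x_i})$ with

$$d_i(x)\ge y_i\ \text{ if }x_i>a_i,\qquad d_i(x)\le y_i\ \text{ if }x_i<b_i. \tag{2.1}$$

Supply curves may have both vertical and horizontal parts, so we allow a tolerance in prices as well as in quantities.

*Definition 2.2.* A vector $p\in K$ is an *$\varepsilon$-equilibrium* if $\|\ln p-\ln\bar p\|\le\varepsilon$, where $\bar p$ is an exact solution of (1.1) with each $f_i(t)$ replaced by $f_i(t)+\xi_it$, for some $\xi$ with $\|\xi\|\le\varepsilon$.

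*Model 2.3 (CES consumers).* Consumer $h$ has a nonzero endowment $\omega_h\in\mathbb R^n_+$, a nonzero vector of weights $c_h\in\mathbb R^n_+$, and a constant elasticity of substitution $\sigma_h\in[1,\sigma]$. The market demand is

$$D_i(p)=\sum_hD_{hi}(p),\qquad D_{hi}(p)=\langle\omega_h,p\rangle\,\frac{c_{hi}\,p_i^{-\sigma_h}}{\sum_jc_{hj}\,p_j^{1-\sigma_h}}. \tag{2.2}$$

The size $m$ of the market is $n$ plus the number of nonzero $\omega_{hi}$ and $c_{hi}$. This demand can be used in Model 2.1. We also consider the *pure exchange economy*, in which there are no price bounds and the supply is the total endowment.

## 3. Technical preliminaries

We first study smooth systems with an additional commodity $0$, the numéraire, whose logarithmic price is kept at zero. A vector of $\mathbb R^n$ is identified with the vector of $\mathbb R^{n+1}$ obtained by adjoining $x_0=0$. The vector of ones in $\mathbb R^{n+1}$ is denoted by $\hat{\mathbf 1}$.

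Let $E:\mathbb R^{n+1}\to\mathbb R^n$ be continuously differentiable. Put $w_{ij}=\partial_jE_i$ for $1\le i\le n$, $0\le j\le n$, $j\ne i$. Sums involving $w_{ij}$ run over all these $j$. In this section and the next we assume:

(B1) $E(x+t\hat{\mathbf 1})=E(x)$ for all $t$, and $w_{ij}\ge0$;

(B2) $w_{ij}(y)\le e^{\lambda\|y-x\|}w_{ij}(x)$ for all $x,y\in\mathbb R^{n+1}$, where $\lambda\ge1$;

(B3) every $i$ is joined to $0$ by a directed path of pairs $(j,k)$ with $w_{jk}>0$.

By (B2), the set of pairs with $w_{ij}>0$ does not depend on the point. Let $A(x)=-(\partial_jE_i(x))_{i,j=1}^n$. By (B1),

$$(A(x)z)_i=\sum_jw_{ij}(x)(z_i-z_j),\qquad z_0=0. \tag{3.1}$$

The first lemma is the usual maximum principle.

**Lemma 3.1.** (i) *If $B$ is the sum of $A(x)$ and a nonnegative diagonal matrix, then $B$ is invertible and $B^{-1}\ge0$.*

(ii) *If $x,y\in\mathbb R^n$ and $E(x)\ge E(y)$, then $x\le y$.*

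*Proof.* Let $C$ be any matrix of the form (3.1) whose weights are nonnegative, and positive wherever $w_{ij}>0$. Suppose that $Cz\le0$ and $\max_iz_i>0$. If the maximum is attained at $i$ and $w_{ij}>0$, then it is also attained at $j$. By (B3) it is attained at $0$, a contradiction. Thus $Cz\le0$ implies $z\le0$, so $C$ has a nonnegative inverse.

For (i), include the diagonal term in the weight $w_{i0}$. For (ii), let $C$ be the average of $A$ over the segment $[x,y]$, so that $C(x-y)=E(y)-E(x)\le0$. □

The next lemma bounds the error of linearization in terms of the weights of the linearization itself.

**Lemma 3.2.** *If $v\in\mathbb R^{n+1}$ and $\|v\|\le1/(2\lambda)$, then*

$$\Big|E_i(x+v)-E_i(x)-\sum_jw_{ij}(x)(v_j-v_i)\Big|\le\lambda\sum_jw_{ij}(x)(v_j-v_i)^2. \tag{3.2}$$

*Proof.* Mollification preserves (B1) and (B2), so we may suppose that $E$ is smooth. Let $H$ be the Hessian of $E_i$ at a point $y$. By (B1), $H\hat{\mathbf 1}=0$. For $j\ne i$, row $j$ of $H$ is the gradient of $w_{ij}$, so (B2) gives $\sum_k|H_{jk}|\le\lambda w_{ij}(y)$. Since $H$ is symmetric,

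$$|\langle Hv,v\rangle|=\Big|\sum_{j,k\ne i}H_{jk}(v_j-v_i)(v_k-v_i)\Big|\le\lambda\sum_jw_{ij}(y)(v_j-v_i)^2.$$

On the segment $[x,x+v]$ we have $w_{ij}(y)\le e^{1/2}w_{ij}(x)\le2w_{ij}(x)$. Taylor's formula now gives (3.2). □

For the running time bounds we use the solver of [13] for diagonally dominant systems; see also [1].

**Proposition 3.3** (see [1, 13]). *Let $C$ be a Z-matrix with $m$ nonzero entries, each of modulus at most $\Gamma\ge2$, such that $C\mathbf 1\ge\Gamma^{-1}\mathbf 1$. Given a vector $c$ and $\tau\in(0,1)$, a randomized algorithm finds $z$ with $\|Cz-c\|\le\tau\|c\|$ in an expected number of operations $O(m\ln^{O(1)}(m\Gamma/\tau))$.*

The cited algorithms succeed with high probability. Checking the residual and repeating on failure gives the form stated here.

## 4. General convergence results

Let $x\in\mathbb R^n$ satisfy $E(x)\ge0$, and set

$$r=E(x),\qquad B=A(x)+4\lambda\operatorname{diag}(r). \tag{4.1}$$

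An *exact step* solves $Bz=r$ and moves to

$$x^+=x+\frac{\mathbf 1-\sqrt{\mathbf 1-4\lambda z}}{2\lambda}. \tag{4.2}$$

More generally, for $\zeta\ge0$, a *$\zeta$-step* applies (4.2) to any $z$ such that

$$z\ge0,\qquad Bz\le r,\qquad z\ge B^{-1}r-\zeta\mathbf 1. \tag{4.3}$$

An exact step is a $\zeta$-step for every $\zeta\ge0$. Since $B\mathbf 1\ge4\lambda r$, Lemma 3.1 gives $z\le B^{-1}r\le\mathbf 1/(4\lambda)$. Hence the square root in (4.2) is defined.

The following theorem is the basis of all our upper bounds. Its proof is given in the appendix.

**Theorem 4.1.** *Let (B1)–(B3) hold, and let $x,x^*\in\mathbb R^n$ satisfy $E(x)\ge0=E(x^*)$. Let $x^+$ be the result of a $\zeta$-step, and put $\Delta=\|x^*-x\|$ and $\Delta^+=\|x^*-x^+\|$. Then*

(i) *$E(x^+)\ge0$ and $x\le x^+\le x^*$;*

(ii) *$\Delta^+\le\Delta-\frac14\min\{\Delta,\frac1{2\lambda}\}+\zeta$;*

(iii) *$\Delta^+\le10\lambda\Delta^2$ if the step is exact.*

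Thus the largest price error decreases by a definite amount at each exact step, however weakly the commodities are connected. The region of quadratic convergence depends only on $\lambda$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, start at distance at most $\Delta_0$ from $x^*$. The distance becomes and remains at most $\varepsilon$ after*

(i) *at most $8\lambda\Delta_0+\log_2\log_2(1/\varepsilon)+11$ exact steps, if $0<\varepsilon\le1/2$;*

(ii) *at most $16\lambda\Delta_0+8\big(\ln\frac1{2\lambda\varepsilon}\big)_++2$ steps with $\zeta=\frac18\min\{\varepsilon,\frac1{2\lambda}\}$, if $\varepsilon>0$.*

*Proof.* The distance never increases, by Theorem 4.1(i). After $\lceil8\lambda\Delta_0\rceil$ exact steps it is at most $1/(2\lambda)$. Nine more steps give $10\lambda\Delta\le5(3/4)^9<1/2$. From then on each step replaces $10\lambda\Delta$ by at most its square. This proves (i).

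In case (ii), as long as $\Delta>\varepsilon$, each step reduces $\Delta$ by at least $\frac18\min\{\Delta,1/(2\lambda)\}$. □

## 5. Application to the Walrasian equilibrium model

We now return to (1.1). As suggested in [19], we regularize the problem. We also smooth the supply curves by convolution, as in [7], and reduce the smoothing in stages. Homogeneity lets us pass from one stage to the next by lowering all prices in the same proportion.

**Theorem 5.1.** *Let (A1)–(A3) hold, let $0<\varepsilon\le1/2$, and put $\ell=\ln(8\lambda RM/\varepsilon)$. An $\varepsilon$-equilibrium can be computed in*

$$O(\lambda R+\ell^2)$$

*steps. Each step evaluates $D$ and $\nabla D$ at one positive price vector, possibly outside $K$, and solves one linear system of order $n$. In total, $O(\lambda R+\ell^2)$ subgradients of each $f_i$ are used. The implied constants are absolute.*

*Proof.* *Regularization.* Put $\gamma=\varepsilon/R$. Let $e^{\bar x}$ solve (1.1) with $d(x)$ replaced by $d(x)-\gamma(x-a)$. Then $e^{\bar x}$ solves the shifted problem of Definition 2.2 with $\xi=\gamma(\bar x-a)$, and $\|\xi\|\le\varepsilon$. It therefore suffices to find a point within $\varepsilon$ of $\bar x$ and project it onto $X$.

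For $t\in[a_i,b_i]$, let $s_i(t)$ be a fixed subgradient of $f_i$ at $e^t$, truncated to $[-2M,2M]$. Set $s_i(t)=-2M$ for $t<a_i$ and $s_i(t)=2M$ for $t>b_i$. The function $s_i$ is nondecreasing. Put $g_i(t)=s_i(t)+\gamma(t-a_i)$. We have $|d_i(\bar x)-\xi_i|\le2M$, so conditions (2.1) for the regularized problem give

$$g_i(t)<d_i(\bar x)\ \text{ for }t<\bar x_i,\qquad g_i(t)>d_i(\bar x)\ \text{ for }t>\bar x_i. \tag{5.1}$$

Call $x$ a *lower point* if $d_i(x)\ge g_i(x_i)$ for all $i$. Every lower point satisfies $x\le\bar x$. Otherwise, at an index maximizing $x_i-\bar x_i$, assumption (A1) and (5.1) would give $d_i(x)\le d_i(\bar x)<g_i(x_i)$.

*Parameters.* Put $N=\lceil3\ell\rceil$. The stages use $\eta=1/\lambda,\ 1/(2\lambda),\ 1/(4\lambda),\dots$ and $\theta=(N+1)\eta$. The last stage is the first one with $4\theta\le\varepsilon$. There are $O(\ell)$ stages, and in each of them $\eta\ge\min\{1/\lambda,\ \varepsilon/(8N+8)\}$. Since $N+1\le e^\ell$, it follows that

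$$2Me^{-N}\le\gamma\eta. \tag{5.2}$$

A stage receives a lower point $x$ and a number $\Delta$ with $\bar x\le x+\Delta\mathbf 1$. We will show that it returns a lower point within $4\theta$ of $\bar x$. For the first stage we take $x=a-\lambda^{-1}\mathbf 1$ and $\Delta=R+1$. This is a lower point because $d(x)=d(a)\ge-M\mathbf 1$.

*Smoothing.* Define $\tilde s_i(t)=s_i(\eta\lfloor t/\eta\rfloor)$ on $[x_i-3\theta,\ x_i+\Delta+3\theta]$, and extend it by its endpoint values. This nondecreasing step function is determined by $O(\Delta/\eta+N)$ subgradients. Set

$$\psi_i(t)=\gamma(t-a_i)+\frac1{2\eta}\int_{\mathbb R}\tilde s_i(t+u)\,e^{-|u|/\eta}\,du .$$

The kernel has mass $e^{-N}/2$ on each side of $[-N\eta,N\eta]$, and $|\tilde s_i|\le2M$. Hence (5.2) yields

$$g_i(t-\theta)\le\psi_i(t)\le g_i(t+\theta)\qquad\text{for }x_i-2\theta\le t\le x_i+\Delta+2\theta. \tag{5.3}$$

If $\tilde s_i$ has jumps $J_k\ge0$ at points $t_k$, then

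$$\psi_i'(t)=\gamma+\frac1{2\eta}\sum_kJ_k\,e^{-|t-t_k|/\eta}. \tag{5.4}$$

Thus $\psi_i'\ge\gamma$, and $\ln\psi_i'$ is Lipschitz with constant $1/\eta$. Consequently the mapping

$$E_i(y)=d_i(y_1,\dots,y_n)-\psi_i(y_i-y_0) \tag{5.5}$$

satisfies (B1)–(B3) with $\Lambda=2/\eta\ge\lambda$ in place of $\lambda$.

*One stage.* Homogeneity, (5.1), and (5.3) give

$$E(x-\theta\mathbf 1)\ge0,\qquad E(\bar x-2\theta\mathbf 1)\ge0\ge E(\bar x+2\theta\mathbf 1).$$

Consider the cube with center $\bar x$ and radius $2\theta$. By gross substitutability, $E_i\ge0$ on its $i$th lower face and $E_i\le0$ on its $i$th upper face. The Poincaré–Miranda theorem gives a zero $x^*$ of $E$ in this cube.

Start the method of Section 4 at $x-\theta\mathbf 1$, which is within $\Delta+3\theta$ of $x^*$. By Corollary 4.2(ii), after $O(\Delta/\eta+N)$ steps with $\zeta=1/(16\Lambda)$ we have a point $x'$ such that

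$$E(x')\ge0,\qquad x-\theta\mathbf 1\le x'\le x^*,\qquad\|x^*-x'\|\le\eta.$$

The stage returns $x'-\theta\mathbf 1$. This is a lower point, since (5.3) gives

$$d_i(x'-\theta\mathbf 1)=d_i(x')\ge\psi_i(x'_i)\ge g_i(x'_i-\theta).$$

Its distance from $\bar x$ is at most $\theta+\eta+2\theta\le4\theta$.

*Total cost.* The first stage takes $O(\lambda R+\ell)$ steps. Each later stage starts with $\Delta=8\theta$ and takes $O(\ell)$ steps. The same bounds hold for the number of subgradients of each $f_i$. □

With strongly convex $f_i$ the equilibrium is unique [19, Proposition 5.4], and the method approximates it directly. The constant of strong convexity enters only through a logarithm.

**Corollary 5.2.** *Suppose in addition that each $f_i$ is strongly convex with constant $\kappa$, and put $\kappa'=\kappa\min_ip_i^-$. Every $\varepsilon$-equilibrium $p$ satisfies $\|\ln p-\ln p^*\|\le(1+1/\kappa')\varepsilon$, where $p^*$ solves (1.1).*

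*Proof.* Let $\bar p=e^{\bar x}$ be as in Definition 2.2, and let $x^*=\ln p^*$. Suppose that $\bar x_i-x_i^*=\|\bar x-x^*\|>0$; the opposite sign is symmetric. By (A1) and (2.1), there are $\bar y_i\in\partial f_i(\bar p_i)$ and $y_i^*\in\partial f_i(p_i^*)$ with

$$\bar y_i+\xi_i\le d_i(\bar x)\le d_i(x^*)\le y_i^*.$$

Hence $\varepsilon\ge\bar y_i-y_i^*\ge\kappa(\bar p_i-p_i^*)\ge\kappa'(\bar x_i-x_i^*)$. □

We next show that the term $\lambda R$ is necessary. A *local query* at a positive price vector returns the germ of $D$ there, and so all derivatives that exist. Computation between queries is unrestricted.

**Theorem 5.3.** *Let $\lambda,R\ge1$, $\lambda R\ge200$, $n\ge(\lambda R)^4$, and $0<\varepsilon\le1/\lambda$. There are a box of logarithmic width $R$, linear functions $f_i$, and a probability distribution on demands satisfying (A1) and (A3) with $M=3R$, with the following property. Every randomized algorithm that makes at most $\lambda R/64$ local queries finds an $\varepsilon$-equilibrium with probability less than $1/10$.*

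The proof is given in the appendix. For $M=3R$ and $\varepsilon=1/(2\lambda)$, the bound of Theorem 5.1 is $O(\lambda R)$. In this range, the best query bound valid in all dimensions is therefore $\Theta(\lambda R)$.

## 6. Application to markets with CES consumers

For the demand (2.2), introduce the income and expenditure shares

$$\alpha_{hj}=\frac{\omega_{hj}p_j}{\langle\omega_h,p\rangle},\qquad\beta_{hj}=\frac{c_{hj}p_j^{1-\sigma_h}}{\sum_kc_{hk}p_k^{1-\sigma_h}}.$$

Differentiation gives

$$\frac{\partial D_{hi}}{\partial x_j}=D_{hi}\big(\alpha_{hj}+(\sigma_h-1)\beta_{hj}-\sigma_h1_{\{i=j\}}\big). \tag{6.1}$$

**Lemma 6.1.** *The demand (2.2) satisfies (A1) and (A3) with $\lambda=4\sigma$. Moreover, $d_i(y)\le e^{2\sigma\|y-x\|}d_i(x)$.*

*Proof.* Homogeneity is clear, and (6.1) gives gross substitutability. Each of $D_{hi}$, $\alpha_{hj}$, $\beta_{hj}$ is either identically zero or positive. When they are positive, their logarithms are Lipschitz in $x$ with constants $2\sigma_h$, $2$, and $2(\sigma_h-1)$, respectively. For $j\ne i$, the derivative $\partial_jd_i$ is a nonnegative combination of the products $D_{hi}\alpha_{hj}$ and $D_{hi}\beta_{hj}$. Both estimates follow. □

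The Jacobian of $D$ may be dense even when $m=O(n)$. One auxiliary variable for each consumer restores sparsity.

**Lemma 6.2.** *Let $E$ have the form (5.5) with CES demand, and let it satisfy (B1)–(B3) with constant $\Lambda$. Suppose that $E(x)\ge0$, that $\psi_i'(x_i)>0$, and that the numbers*

$$\sigma,\quad\Lambda,\quad1/\zeta,\quad d_i(x),\quad E_i(x),\quad\psi_i'(x_i),\quad1/\psi_i'(x_i)$$

*are at most $\Gamma\ge2$. Given the values $\psi_i(x_i)$ and $\psi'_i(x_i)$, a $\zeta$-step from $x$ takes $O(m\ln^{O(1)}(m\Gamma))$ expected operations.*

*Proof.* Put $r=E(x)$ and

$$P_{ih}=\sigma_hD_{hi},\qquad Q_{hj}=\frac{\alpha_{hj}+(\sigma_h-1)\beta_{hj}}{\sigma_h},\qquad\rho_i=\psi_i'(x_i)+4\Lambda r_i.$$

These data are computed in $O(m)$ operations. We have $Q\mathbf 1=\mathbf 1$ and $P\mathbf 1\le\Gamma^2\mathbf 1$. By (6.1),

$$B=\operatorname{diag}(\rho+P\mathbf 1)-PQ,\qquad B\mathbf 1=\rho\ge\Gamma^{-1}\mathbf 1.$$

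With $\tau=1/(2\Gamma^3)$, consider the system

$$\begin{pmatrix}\operatorname{diag}(\rho+P\mathbf 1)&-(1+\tau)P\\-Q&(1+\tau)I\end{pmatrix}\begin{pmatrix}\tilde z\\t\end{pmatrix}=\begin{pmatrix}r\\0\end{pmatrix}.$$

Its matrix is a Z-matrix with $O(m)$ nonzero entries of modulus at most $\Gamma^{O(1)}$, and all its row sums are at least $\tau$. If an approximate solution has residual $(q_1,q_2)$, then $B\tilde z-r=q_1+Pq_2$. Proposition 3.3 therefore gives, within the stated cost, a vector $\tilde z$ with $\|B\tilde z-r\|\le\zeta/(2\Gamma)$.

For $z'=\tilde z-\frac\zeta2\mathbf 1$ we then have $Bz'\le r\le B(z'+\zeta\mathbf 1)$. In particular, $z'\ge B^{-1}r-\zeta\mathbf 1$. Take $z=(z')_+$. If $z_i>0$, then $(Bz)_i\le(Bz')_i\le r_i$. If $z_i=0$, then $(Bz)_i\le0\le r_i$. Thus (4.3) holds. □

**Theorem 6.3.** *In Model 2.1 with the CES demand of Model 2.3, an $\varepsilon$-equilibrium, $0<\varepsilon\le1/2$, can be computed in an expected number of operations*

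$$O\big(\sigma R\,m\,\ln^{O(1)}(\sigma RMm/\varepsilon)\big).$$

*Proof.* Use the method of Theorem 5.1 with $\lambda=4\sigma$. At the start of each stage, tabulate the partial sums of $J_k$ and of $J_ke^{\pm t_k/\eta}$. Each value of $\psi_i$ or $\psi_i'$ then costs $O(1)$ operations.

All iterates lie within $5(N+1)/\lambda$ of $X$. By Lemma 6.1, the demand at these points is at most $Me^{O(N)}=e^{O(\ell)}$. Also $1/\eta\le e^{O(\ell)}$, and (5.4) gives $\gamma\le\psi_i'\le\gamma+2M/\eta$. Finally, $|\psi_i|\le e^{O(\ell)}$ at the iterates. Hence Lemma 6.2 applies to each of the $O(\sigma R+\ell^2)$ steps with $\ln\Gamma=O(\ell)$. □

For pure exchange, neither price bounds nor stages are needed. We choose units so that $\sum_h\omega_{hi}=1$ for every $i$. Adding a small buyer of all commodities is a standard regularization; compare [11].

**Theorem 6.4.** *Consider a pure exchange economy with CES elasticities in $[1,\sigma]$, and let $0<\varepsilon\le1/2$. Prices $p>0$ such that*

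$$D_i(p)\le1+\varepsilon\quad\forall i,\qquad\sum_ip_i\big(1-D_i(p)\big)_+\le\varepsilon\sum_ip_i \tag{6.2}$$

*can be computed in $O(\sigma\ln(n/\varepsilon))$ steps and $O(\sigma m\ln^{O(1)}(\sigma m/\varepsilon))$ expected operations. No connectivity of the economy is assumed, and the bounds do not depend on the sizes of the nonzero coefficients.*

*Proof.* Define $E$ by (5.5) with $\psi_i(t)=1+\varepsilon/2-e^{-t}$. It satisfies (B1)–(B3) with $\lambda=4\sigma$.

Walras' law reads $\sum_ip_iD_i(p)=\sum_ip_i$. Therefore the continuous mapping with components $(p_iD_i(p)+1)/(1+\varepsilon/2)$ sends the simplex

$$\Big\{p:\ p\ge(1+\varepsilon/2)^{-1}\mathbf 1,\ \ \sum_ip_i=2n/\varepsilon\Big\}$$

into itself. By Brouwer's theorem it has a fixed point $p^*$. Then $E(\ln p^*)=0$, and so $D(p^*)\le(1+\varepsilon/2)\mathbf 1$.

Start at $p=\frac12\mathbf 1$. There $E\ge0$, and the initial distance is at most $\ln(4n/\varepsilon)$. By Corollary 4.2(ii), after $O(\sigma\ln(n/\varepsilon))$ steps the distance is at most $\varepsilon/(8\sigma)$. Lemma 6.1 then gives

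$$D_i(p)\le e^{\varepsilon/4}(1+\varepsilon/2)\le1+\varepsilon.$$

The second inequality in (6.2) follows from the first and Walras' law.

All iterates satisfy $\frac12\mathbf 1\le p\le p^*$. Hence $D_i(p)\le4n/\varepsilon$ and $\varepsilon/(2n)\le\psi_i'\le2$ along the iteration. Lemma 6.2 applies with $\Gamma=O(\sigma n/\varepsilon)$. □

## 7. Concluding remarks

Under the smoothness condition (A3), gross substitutability and homogeneity reduce the Walrasian MVI on a bounded box to a number of linear systems that does not depend on the dimension. The leading term of this number is optimal for methods based on local queries. Some restriction on complementarity is to be expected, since computing approximate equilibria of CES exchange economies is PPAD-hard for every fixed rational elasticity in $(0,1/2)$ [9].

The results have limits. The running times grow linearly with $\sigma$, so linear utilities are not covered. They count operations on real numbers rather than bits. The demands in Theorem 5.3 are not required to satisfy Walras' law, so that theorem does not settle the best dependence on $\sigma$ for CES markets. We also do not know whether the term $\ell^2$ in Theorem 5.1 can be reduced.

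## Appendix

*Proof of Theorem 4.1.* Write $A=A(x)$ and $w_{ij}=w_{ij}(x)$. Recall that $r=E(x)\ge0$.

(i) Put $\delta=x^+-x$ and $c_i=1-2\lambda\delta_i=\sqrt{1-4\lambda z_i}$. Then $z=\delta-\lambda\delta^2$ and $0\le z\le\delta\le\mathbf 1/(2\lambda)$.

The proof that $E(x^+)\ge0$ uses only $z\ge0$ and $Bz\le r$. These inequalities persist when $z$ is multiplied by a number in $(0,1)$. By continuity we may thus suppose that all $c_i>0$. Since $c_i\le1$,

$$z_j-z_i=c_i(\delta_j-\delta_i)-\lambda(\delta_j-\delta_i)^2\le c_i\big[(\delta_j-\delta_i)-\lambda(\delta_j-\delta_i)^2\big].$$

This includes $j=0$, where $z_0=\delta_0=0$. Lemma 3.2 and (3.1) now give

$$c_iE_i(x+\delta)\ge c_ir_i-(Az)_i .$$

The inequality $Bz\le r$ says that $(Az)_i\le(1-4\lambda z_i)r_i=c_i^2r_i$. Hence $E_i(x^+)\ge(1-c_i)r_i\ge0$. Lemma 3.1(ii) gives $x^+\le x^*$.

(ii) We may suppose that $\Delta>0$. Put

$$u=x^*-x\ge0,\qquad H=\min\Big\{\Delta,\frac1{2\lambda}\Big\},\qquad v_j=(u_j-\Delta+H)_+\quad(0\le j\le n).$$

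Then $v_0=0$ and $0\le v_j\le H$.

Suppose that $v_i>0$. Then $v\ge u-(\Delta-H)\hat{\mathbf 1}$, with equality in coordinate $i$. By (B1) and Lemma 3.2,

$$0=E_i\big(x+u-(\Delta-H)\hat{\mathbf 1}\big)\le E_i(x+v)\le r_i+\sum_jw_{ij}\big[(v_j-v_i)+\lambda(v_j-v_i)^2\big].$$

Multiply by $2v_i$ and use $2\lambda v_i\le1$, together with the identity

$$2v_i(v_j-v_i)+(v_j-v_i)^2=v_j^2-v_i^2.$$

We obtain $(Av^2)_i\le2v_ir_i$. By (3.1), this inequality also holds when $v_i=0$. Consequently

$$(Bv^2)_i\le(2v_i+4\lambda v_i^2)\,r_i\le4Hr_i\qquad\text{for all }i.$$

Lemma 3.1(i) gives $B^{-1}r\ge v^2/(4H)$. Since $\delta\ge z\ge B^{-1}r-\zeta\mathbf 1$,

$$0\le u_i-\delta_i\le\Delta-H+v_i-\frac{v_i^2}{4H}+\zeta\le\Delta-\frac H4+\zeta .$$

The last inequality holds because $t-t^2/(4H)$ increases on $[0,H]$.

(iii) If $\Delta>1/(4\lambda)$, the assertion follows from $\Delta^+\le\Delta$. Otherwise put $V=u+2\lambda u^2$. Since $1+4\lambda u_i\le2$,

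$$V_j-V_i=(1+4\lambda u_i)(u_j-u_i)+2\lambda(u_j-u_i)^2\ge(1+4\lambda u_i)\big[(u_j-u_i)+\lambda(u_j-u_i)^2\big].$$

Lemma 3.2 and $E(x+u)=0$ give $(AV)_i\le(1+4\lambda u_i)r_i$. Also $V_i\le3\Delta/2$, so $BV\le(1+10\lambda\Delta)r$. For an exact step it follows that

$$\delta\ge B^{-1}r\ge\frac V{1+10\lambda\Delta}\ge\frac u{1+10\lambda\Delta}.$$

Hence $0\le u_i-\delta_i\le10\lambda\Delta^2$. □

*Proof of Theorem 5.3.* We hide random signs in successive layers so that a query uncovers at most one new layer. This is the approach of the lower bounds in [5, 20]. Here it must be carried out within (A1) and (A3).

*The markets.* Put

$$\mu=\lambda/4,\qquad\varrho=R/2,\qquad T=\lfloor\lambda R/32\rfloor-1,\qquad q=2\lceil(\lambda R)^2\ln(\lambda R)\rceil.$$

There is a reference commodity $*$, and there are layers $L_0,\dots,L_T$ of $q$ commodities each. This uses at most $(\lambda R)^4$ commodities. Any others are given fixed prices and zero demand.

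Divide each layer into fixed pairs, and give the members of each pair opposite signs $\nu_i\in\{-1,1\}$. The signs in $L_0$ are fixed. All other pairs are oriented independently and uniformly at random. The box is given by $x_*=0$, by $x_i=\nu_i\varrho$ on $L_0$, and by $|x_i|\le\varrho$ on the other layers. Every supply is the constant $3\varrho$, that is, $f_i(t)=3\varrho t$.

Define $\chi$ and $\varphi$ by $\chi(0)=\varphi(0)=0$ and

$$\chi'(t)=\frac1{1+e^{\mu(|t|-\varrho)}},\qquad\varphi'(t)=1-e^{-(\mu t-1)_+}.$$

The function $\chi$ is odd and increasing. It satisfies $|\chi|\le\varrho+1/\mu\le R$, and $t-1/\mu\le\chi(t)\le t$ on $[0,\varrho]$. The function $\varphi$ vanishes for $t\le1/\mu$, and $(t-2/\mu)_+\le\varphi(t)\le t_+$. Each of $\chi'$, $1-\chi'$, $1+\varphi'$, and $1-\varphi'$ is positive and has a $\mu$-Lipschitz logarithm.

With $t_j=x_j-x_*$, put

$$U_k(x)=\frac1q\sum_{j\in L_k}\chi(t_j),\qquad Y_k(x)=\frac1q\sum_{j\in L_k}\nu_j\chi(t_j).$$

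The demand for $*$ and for the commodities of $L_0$ is the constant $3\varrho$. For $i\in L_k$ with $k\ge1$, set

$$d_i(x)=3\varrho-t_i+U_{k-1}(x)+\nu_i\,\varphi\big(Y_{k-1}(x)\big). \tag{A.1}$$

This demand is homogeneous, and $0\le d_i\le3R$ on the box. Its only nonzero cross derivatives are

$$\partial_jd_i=\frac1q\big(1+\nu_i\nu_j\varphi'(Y_{k-1})\big)\chi'(t_j)\qquad(j\in L_{k-1}),$$

$$\partial_*d_i=\frac1q\sum_{j\in L_{k-1}}\big(1+\nu_i\nu_j\varphi'(Y_{k-1})\big)\big(1-\chi'(t_j)\big).$$

The second formula uses $\sum_{j\in L_{k-1}}\nu_j=0$. These derivatives are positive. Since $t_j$ and $Y_{k-1}$ are 2-Lipschitz in $x$, their logarithms are Lipschitz with constant $4\mu=\lambda$. Thus (A1) and (A3) hold.

*An approximate equilibrium determines the last layer.* Let $\bar x$ be an exact equilibrium with supplies shifted by $\xi$, where $\|\xi\|\le\varepsilon\le1/\mu$. By (2.1), for $i\in L_k$ with $k\ge1$, the number $\bar x_i$ is the projection onto $[-\varrho,\varrho]$ of

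$$U_{k-1}(\bar x)+\nu_i\varphi(Y_{k-1}(\bar x))-\xi_i.$$

Put $\varrho_k=\min_{i\in L_k}\nu_i\bar x_i$, so that $\varrho_0=\varrho$. The number $\nu_iU_{k-1}+Y_{k-1}$ is the average of $\chi(\nu_j\bar x_j)$ over those $j\in L_{k-1}$ with $\nu_j=\nu_i$. If $\varrho_{k-1}\ge0$, we therefore have

$$\nu_iU_{k-1}+\varphi(Y_{k-1})\ge\chi(\varrho_{k-1})-2/\mu\ge\varrho_{k-1}-3/\mu .$$

Hence $\varrho_k\ge\varrho_{k-1}-4/\mu$. By induction, $\varrho_T\ge\varrho-4T/\mu\ge4/\mu>\varepsilon$. So the logarithmic prices of any $\varepsilon$-equilibrium have the signs $\nu_i$ on $L_T$.

*Queries uncover the layers one at a time.* Fix $x\in\mathbb R^n$ and $k\ge1$. Then $Y_k(x)$ is a sum of $q/2$ independent symmetric terms of modulus at most $2R/q$. Hoeffding's inequality gives

$$\Pr\{Y_k(x)\ge1/\mu\}\le\exp\big(-4q/(\lambda R)^2\big)\le(\lambda R)^{-8}. \tag{A.2}$$

Let $d^{(s)}$ be obtained from (A.1) by deleting the last term on all layers $k>s$. It depends only on the signs in $L_0,\dots,L_s$. Fix the random choices of the algorithm, and consider the simulated run in which its $s$th query is answered according to $d^{(s)}$. The algorithm makes at most $\lambda R/64<T$ queries.

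In the simulated run, the $s$th query point $x^s$ is independent of the signs in the layers $k\ge s$. By (A.2), with probability at least $1-T^2(\lambda R)^{-8}$ we have $Y_k(x^s)<1/\mu$ for all $s$ and all $k\ge s$. On this event $d$ and $d^{(s)}$ agree near $x^s$ for every $s$, so the simulated run is also the real run.

The output of the simulated run is independent of the signs in $L_T$. It therefore matches them with probability at most $2^{-q/2}$. The probability that the real run succeeds is at most $T^2(\lambda R)^{-8}+2^{-q/2}<1/10$. □

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, *Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications*, Proc. SODA, 2019.

[2] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, *Much faster algorithms for matrix scaling*, Proc. FOCS, 2017.

[3] K. J. Arrow, H. D. Block, and L. Hurwicz, *On the stability of the competitive equilibrium, II*, Econometrica **27** (1959), 82–109.

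[4] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat. **4** (2010), 384–414.

[5] E. Balkanski and Y. Singer, *The adaptive complexity of maximizing a submodular function*, Proc. STOC, 2018.

[6] X. Bei, J. Garg, and M. Hoefer, *Ascending-price algorithms for unknown markets*, ACM Trans. Algorithms **15** (2019), no. 3.

[7] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl. **5** (1996), 97–138.

[8] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, Proc. FOCS, 2021, arXiv:2105.14629.

[9] X. Chen, D. Paparas, and M. Yannakakis, *The complexity of non-monotone markets*, J. ACM **64** (2017), no. 3.

[10] B. Codenotti, B. McCune, S. Penumatcha, and K. Varadarajan, *Market equilibrium for CES exchange economies: existence, multiplicity, and computation*, Proc. FSTTCS, 2005.

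[11] B. Codenotti, B. McCune, and K. Varadarajan, *Market equilibrium via the excess demand function*, Proc. STOC, 2005.

[12] B. Codenotti, S. Pemmaraju, and K. Varadarajan, *On the polynomial time computation of equilibria for certain exchange economies*, Proc. SODA, 2005.

[13] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, Proc. FOCS, 2018, arXiv:1811.10722.

[14] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, Proc. FOCS, 2017.

[15] R. Cole and L. Fleischer, *Fast-converging tatonnement algorithms for one-time and ongoing market problems*, Proc. STOC, 2008.

[16] N. Doikov, *Minimizing quasi-self-concordant functions by gradient regularization of Newton method*, arXiv:2308.14742.

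[17] J. Garg, E. Husić, and L. A. Végh, *Auction algorithms for market equilibrium with weak gross substitute demands*, arXiv:1908.07948.

[18] J. L. Kazdan and R. J. Kramer, *Invariant criteria for existence of solutions to second-order quasilinear elliptic equations*, Comm. Pure Appl. Math. **31** (1978), 619–645.

[19] I. V. Konnov and E. O. Volotskaya, *Mixed variational inequalities and economic equilibrium problems*, J. Appl. Math. **2** (2002), no. 6, 289–314.

[20] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity **10** (1994), 451–463.

[21] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[22] A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, Proc. STOC, 2025, arXiv:2504.20619.
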